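\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\col}{\operatorname{col}}
\renewcommand{\Re}{\mathbb{R}}

\begin{document}
\title{An Energy-Identity Proof of Convergence for Consensus-Based
Equilibrium Seeking in Multi-Population Aggregative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Ghavami,
Bakhshayesh, Haeri, Como, and Kebriaei for multi-population aggregative
games with a coupling constraint. The setting is theirs: strongly convex
costs, compact convex constraints satisfying Slater's condition, a
positivity condition on the design gain, doubly stochastic weights on
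uniformly jointly connected graphs, and square-summable but non-summable
step sizes. A single expansion of a square, combined with the triangle
inequality along a path, yields both consensus of the coordinators and
their convergence to a common fixed point of the equilibrium mapping.
No estimate on products of weight matrices, a priori bound on the iterates,
or theorem on inexact fixed-point iterations is needed. Neither are the
original hypotheses of non-expansive best responses, a small splitting
parameter, and monotone step sizes. The equilibrium aggregate is unique,
but an example shows that the multiplier need not be.
\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} electric vehicles (EVs) served by different platforms
charge from one grid, prices and line limits depend on a total demand that
no platform observes. Multi-population aggregative games model this
situation. Each Population Coordinator (PC) sends a price signal to its own
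agents, collects their responses, and exchanges estimates with neighboring
PCs.

For a single coordinator, Grammatico \cite{Gra} obtained equilibria under a
coupling constraint as fixed points of a forward-backward mapping.
Several coordinators without a coupling constraint were treated in
\cite{Keb}. Ghavami \emph{et al.} \cite{Gha} combined the two features in an
algorithm that mixes a consensus step with a Krasnosel'skii--Mann (KM) step.
Their main result, \cite[Theorem~2]{Gha}, asserts that every local estimate
converges to the fixed point of the global mapping.

The argument in \cite{Gha} has several stages. It unrolls the recursion,
invokes the geometric convergence of products of weight matrices \cite{NO},
bounds the iterates, sums a convolution series, and applies a theorem on
inexact KM iterations \cite{KX} to the network average. Two of its steps
also need repair (Remark~\ref{rem:gaps}). The closest general result that we
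know, by Li and Xie \cite{LX}, likewise obtains a consensus rate first and
then studies the average. It concerns a slightly different update and
assumes globally bounded residuals, which the present mappings do not have.
For gradient tracking, Alghunaim \cite{Alg} recently avoided unrolling the
errors by means of a time-varying norm, which is built from matrix products
that are assumed to contract.

This paper does not split the dynamics into an average and a disagreement.
We expand the total squared distance to a fixed point around the \emph{new}
iterates. The dissipation that appears consists of the squared distances
between each PC's new estimate and the old estimates that it used. These
distances bound the disagreement by the triangle inequality alone, so the
estimate closes on itself. The contributions are:
\begin{itemize}
\item A proof of both \cite[Theorems~1 and~2]{Gha} from one identity. The
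only quoted result is the Lagrange multiplier theorem, which serves only to
show that a fixed point exists.
\item Removal of three hypotheses: non-expansive best responses, a small
parameter $\eta$, and non-increasing step sizes. The first of these fails in
the EV example of \cite{Gha}.
\item A correction concerning uniqueness. The PCs converge to one common
fixed point, hence to \emph{the} fixed point whenever it is unique. The
hypotheses of \cite{Gha} determine its aggregate component, but not its
multiplier.
\end{itemize}

The ingredients have precedents. The metric in Lemma~\ref{lem} modifies that
of \cite[Theorem~2]{Gra}, and its proof adapts the calculation there.
Expressing the decrease of a quadratic function under doubly stochastic
averaging as a sum of squared differences is a known tool for pure consensus
\cite{NOOT}. Expanding around the new iterate is standard for proximal
gradient methods \cite{BT}. Comparing local operators with their values at a
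solution, instead of bounding them, is familiar from stochastic methods;
see \cite{CCP} for KM iterations. Our last step is the usual quasi-Fej\'er
argument. The simplification comes from the way these are combined.

\subsubsection*{Notation}
$|\cdot|$ is the Euclidean norm or the matrix norm that it induces, and
$\col$ stacks vectors. $K\succ0$ means that $K$ is symmetric and positive
definite. On $\Re^{2n}$ we write $\langle y,y'\rangle:=y^THy'$ and
$\|y\|^2:=\langle y,y\rangle$, with the matrix $H$ of Lemma~\ref{lem}.

\section{Multi-Population Game with a Coupling Constraint}
\subsection{Game Setup}\label{sec:setup}
We recall the model of \cite{Gha}. The hypotheses of this subsection stand
throughout the paper. Population $l\in\mathcal L=\{1,\dots,L\}$ has a finite
set $\mathcal N_l$ of agents, with weights $\delta_{l,i}\ge0$ that sum to
one. Agent $i\in\mathcal N_l$ selects $x_{l,i}\in\mathcal X_{l,i}$, and the
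aggregate must satisfy
\begin{equation}\label{coupling}
\sigma(x):=\frac1L\sum_{l\in\mathcal L}\sum_{i\in\mathcal N_l}
\delta_{l,i}x_{l,i}\in\mathcal C .
\end{equation}
The sets $\mathcal X_{l,i},\mathcal C\subset\Re^n$ are compact and convex.
They satisfy Slater's condition: some $x$ has every $x_{l,i}$ in the
relative interior of $\mathcal X_{l,i}$ and $\sigma(x)$ in the relative
interior of $\mathcal C$. (The usual variant for sets given by inequalities
works as well; see Appendix~\ref{app:lem}.) The agent's cost is
\[
J_{l,i}(x_{l,i},\sigma,\lambda):=f_{l,i}(x_{l,i})
+(C\sigma+K\lambda)^Tx_{l,i},
\]
where $f_{l,i}:\Re^n\to\Re$ is continuous and strongly convex, and the
multiplier $\lambda\in\Re^n$ prices the constraint. As in
\cite[Lemma~1]{Gha}, $C$ is symmetric and the gain $K$ satisfies $K\succ0$
and $C+K\succ0$.

\begin{definition}\label{def}
A pair $(\hat x,\hat\lambda)$ with $\hat x_{l,i}\in\mathcal X_{l,i}$ is a
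generalized $\epsilon$-Nash equilibrium if
$\hat\sigma:=\sigma(\hat x)\in\mathcal C$ and, for all $l$, $i$, and
$u\in\mathcal X_{l,i}$,
\[
J_{l,i}(\hat x_{l,i},\hat\sigma,\hat\lambda)\le\epsilon+
J_{l,i}\big(u,\hat\sigma+\tfrac{\delta_{l,i}}{L}(u-\hat x_{l,i}),
\hat\lambda\big).
\]
\end{definition}

For $v\in\Re^n$ and $y=\col(\sigma,\lambda)$, define
\begin{align}
x^*_{l,i}(v)&:=\arg\min_{u\in\mathcal X_{l,i}}f_{l,i}(u)+v^Tu,\label{br}\\
\mathcal A_l(y)&:=\sum_{i\in\mathcal N_l}\delta_{l,i}\,
x^*_{l,i}(C\sigma+K\lambda),\nonumber\\
x^{**}(y)&:=\arg\min_{s\in\mathcal C}\tfrac12|s|^2
+(K(\sigma-\lambda))^Ts.\label{proj}
\end{align}
Fix any $\eta>0$, and let
$M:=\left[\begin{smallmatrix}I&0\\I&0\end{smallmatrix}\right]$ and
$B:=(I+\eta M)^{-1}$. The local mappings are
\[
\mathcal T_l(y):=B\big(y+\eta\col(\mathcal A_l(y),\,
2\mathcal A_l(y)-x^{**}(y))\big),
\]
and the global ones are $\mathcal A:=\frac1L\sum_l\mathcal A_l$ and
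$\mathcal T:=\frac1L\sum_l\mathcal T_l$. We work with the residuals
$R_l(y):=y-\mathcal T_l(y)$. Since $y=B(y+\eta My)$,
\begin{equation}\label{res}
R_l(y)=\eta B\begin{bmatrix}\sigma-\mathcal A_l(y)\\
\sigma-2\mathcal A_l(y)+x^{**}(y)\end{bmatrix}.
\end{equation}
Thus $y$ is a fixed point of $\mathcal T$ if and only if $\sum_lR_l(y)=0$,
that is, if and only if
\begin{equation}\label{fix}
\sigma=\mathcal A(y)=x^{**}(y).
\end{equation}

\begin{lemma}\label{lem}
For every $\eta>0$, there are $H\succ0$ and $\beta>0$ such that, for all
$l\in\mathcal L$ and $y,y'\in\Re^{2n}$,
\begin{equation}\label{coco}
\langle R_l(y)-R_l(y'),y-y'\rangle\ge\beta\|R_l(y)-R_l(y')\|^2 .
\end{equation}
In particular, each $R_l$ is continuous. Moreover, $\mathcal T$ has a fixed
point.
\end{lemma}
The lemma involves neither the network nor the iteration. It is proved in
Appendix~\ref{app:lem}.

\subsection{Consensus-Based Equilibrium Seeking}
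At time $k\ge1$, PC $l$ holds an estimate
$y_l^k=\col(\sigma_l^k,\lambda_l^k)$, with $y_l^1$ arbitrary. It announces
$v_l^k:=C\sigma_l^k+K\lambda_l^k$, evaluates $\mathcal T_l(y_l^k)$ from its
agents' replies, and performs the update \cite[Eq.~(9)]{Gha}
\begin{equation}\label{alg}
y_l^{k+1}=(1-\alpha_k)\sum_{j\in\mathcal L}w_{l,j}^ky_j^k
+\alpha_k\mathcal T_l(y_l^k).
\end{equation}
Here $W^k=[w^k_{l,j}]$ is a non-negative matrix, and
$\mathcal E^k:=\{(l,j):w^k_{l,j}>0\}$ is the set of active edges. With
$\tilde W^k:=(1-\alpha_k)W^k+\alpha_kI$, the update reads
\begin{equation}\label{alg2}
y_l^{k+1}=\sum_{j\in\mathcal L}\tilde w_{l,j}^ky_j^k-\alpha_kR_l(y_l^k).
\end{equation}

\section{Convergence Analysis}
We derive one inequality, \eqref{key}, and read off from it first consensus
and then convergence.

\begin{assumption}\label{as:step}
$\alpha_k\in(0,1)$, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2<\infty$.
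\end{assumption}

\begin{assumption}\label{as:net}
There are $\mu>0$ and an integer $\bar k\ge1$ such that, for every $k$:
(1) the diagonal entries and all other nonzero entries of $W^k$ are at least
$\mu$; (2) $W^k$ is doubly stochastic; (3) the graph
$(\mathcal L,\mathcal E^{k+1}\cup\dots\cup\mathcal E^{k+\bar k})$ is
strongly connected.
\end{assumption}

\begin{theorem}\label{th:cons}
Under Assumptions~\ref{as:step} and~\ref{as:net}, the disagreement
$d_k:=\max_{l,j}\|y_l^k-y_j^k\|$ satisfies $\sum_kd_k^2<\infty$.
In particular, $y_l^k-\frac1L\sum_jy_j^k\to0$ for every $l$.
\end{theorem}

\begin{proof}
Let $z$ be any fixed point of $\mathcal T$, and put
\[
V_k:=\sum_l\|y_l^k-z\|^2,\qquad
r_k:=\max_{(l,j)\in\mathcal E^k}\|y_l^{k+1}-y_j^k\|.
\]
Since $(l,l)\in\mathcal E^k$, we have $\|y_l^{k+1}-y_l^k\|\le r_k$.

\emph{Energy.} Expand $\|(y_j^k-y_l^{k+1})+(y_l^{k+1}-z)\|^2$, multiply by
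$\tilde w^k_{l,j}$, and sum over $l$ and $j$. As $\tilde W^k$ is doubly
stochastic, \eqref{alg2} gives the identity
\begin{equation}\label{energy}
\begin{split}
V_k=V_{k+1}&+\sum_{l,j}\tilde w^k_{l,j}\|y_l^{k+1}-y_j^k\|^2\\
&+2\alpha_k\sum_l\langle R_l(y_l^k),y_l^{k+1}-z\rangle .
\end{split}
\end{equation}
The double sum is at least $(1-\alpha_k)\mu r_k^2$. In the last sum, write
$R_l(y_l^k)=g_l^k+R_l(z)$. By \eqref{coco},
\[
2\langle g_l^k,y_l^{k+1}-z\rangle\ge2\beta\|g_l^k\|^2-2\|g_l^k\|r_k
\ge\beta\|g_l^k\|^2-\frac{r_k^2}{\beta}.
\]
Since $\sum_lR_l(z)=0$, we also have, with $c:=2\sum_l\|R_l(z)\|$,
\begin{align*}
2\sum_l\langle R_l(z),y_l^{k+1}-z\rangle
&=2\sum_l\langle R_l(z),y_l^{k+1}-y_1^{k+1}\rangle\\
&\ge-c\,d_{k+1}.
\end{align*}
As $\alpha_k\to0$, there is $k_0>\bar k$ such that
$(1-\alpha_k)\mu-L\alpha_k/\beta\ge\mu/2$ for all $k\ge k_0$. For these $k$,
\eqref{energy} yields
\begin{equation}\label{key}
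V_{k+1}+\frac\mu2r_k^2+\beta\alpha_k\sum_l\|g_l^k\|^2
\le V_k+c\,\alpha_kd_{k+1}.
\end{equation}

\emph{Paths.} Let $k>\bar k$, and let $(l,j)\in\mathcal E^t$ for some $t$
with $k-\bar k<t\le k$. The polygonal path
\[
y_l^{k+1},\ \dots,\ y_l^{t+1},\ y_j^t,\ y_j^{t+1},\ \dots,\ y_j^{k+1}
\]
has length at most $2(r_t+\dots+r_k)$. Any two PCs are joined by fewer than
$L$ such edges $(l,j)$, so
\[
d_{k+1}\le2L\,(r_{k-\bar k+1}+\dots+r_k).
\]
Put $S_\tau:=\sum_{k=1}^\tau r_k^2$. Each $r_t$ occurs in at most $\bar k$
of these bounds, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{path}
\sum_{k=k_0}^\tau d_{k+1}^2\le(2L\bar k)^2S_\tau .
\end{equation}

\emph{Conclusion.} Sum \eqref{key} from $k_0$ to $\tau$, and apply the
Cauchy--Schwarz inequality and \eqref{path} to the last term:
\[
\frac\mu2(S_\tau-S_{k_0-1})\le V_{k_0}
+2cL\bar k\Big(\sum_{k\ge1}\alpha_k^2\Big)^{1/2}\sqrt{S_\tau}.
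\]
Hence $S_\tau$ is bounded, and \eqref{path} gives $\sum_kd_k^2<\infty$.
\end{proof}

\begin{theorem}\label{th:main}
For the game of Section~\ref{sec:setup}, let Assumptions~\ref{as:step}
and~\ref{as:net} hold. For every $\eta>0$ and all initial estimates, there
is a fixed point $\hat y$ of $\mathcal T$ such that the iterates \eqref{alg}
satisfy $y_l^k\to\hat y$ for all $l\in\mathcal L$.
\end{theorem}

\begin{proof}
Keep the notation above. By Theorem~\ref{th:cons} and
Assumption~\ref{as:step}, $\sum_k\alpha_kd_{k+1}<\infty$. By \eqref{key},
the non-negative quantity $V_k+c\sum_{t\ge k}\alpha_td_{t+1}$ drops by at
least $\beta\alpha_k\sum_l\|g_l^k\|^2$ at each step $k\ge k_0$. Therefore,
for every fixed point $z$, the sequence $V_k$ converges and
$\sum_k\alpha_k\sum_l\|g_l^k\|^2<\infty$.

Fix one such $z$. The iterates are bounded and $\sum_k\alpha_k=\infty$, so
along some subsequence all $g_l^k$ tend to $0$ and $y_1^k$ tends to a point
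$\hat y$. Since $d_k\to0$, every $y_l^k$ tends to $\hat y$ along it. By
continuity, $R_l(\hat y)=R_l(z)$ for all $l$. Hence $\sum_lR_l(\hat y)=0$,
and $\hat y$ is a fixed point. Now take $z=\hat y$. The corresponding $V_k$
converges and has a subsequence tending to $0$, so $V_k\to0$.
\end{proof}

\begin{remark}\label{rem:unique}
All fixed points have the same aggregate $\hat\sigma$ and induce the same
strategy for each agent with $\delta_{l,i}>0$. Indeed, for two fixed points
the left side of \eqref{mono} below sums to zero over $l$, so every term of
its lower bound vanishes. The multiplier need not be unique, contrary to
\cite[Lemma~1]{Gha}. Take $n=1$, $\mathcal X_{l,i}=\mathcal C=[0,1]$,
$f_{l,i}(u)=u^2/2+u$, $C=0$, and $K=1$. These data meet all hypotheses of
\cite{Gha}. Every $\col(0,\lambda)$ with $-1\le\lambda\le0$ satisfies
\eqref{fix}, and PCs that all start there stay there. The dependence of
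$\hat y$ on the initialization in Theorem~\ref{th:main} is therefore
unavoidable.
\end{remark}

\begin{remark}\label{rem:gaps}
The bound on the iterates in \cite{Gha} takes the induced norm of $B$ to be
$1/(1+\eta)$, whereas $B$ fixes every vector $\col(0,\lambda)$. The proof of
\cite[Theorem~2]{Gha} also interchanges $x^{**}$ with averaging, whereas
$x^{**}(y)$ is the projection of $K(\lambda-\sigma)$ onto $\mathcal C$ and
is in general not affine. Neither step has a counterpart above.
\end{remark}

\section{Application to EV Charging}
In the charging example of \cite{Gha}, $n=14$, $C=0.038I$, $K=0.08I$, and
$f_{l,i}(u)=q|u|^2+p^Tu$, where $q=0.004$ and $p$ collects the linear terms.
Vehicle $(l,i)$ selects a profile in $[0,0.25]^{14}$ whose entries sum to
its energy need $e_{l,i}\in[0.6,1]$. The line limits define the box
$\mathcal C=\{s:0\le s\le\bar s\}$, where $\bar s$ has seven entries equal
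to $0.04$ and seven equal to $0.1$.

Each $u\in\mathcal X_{l,i}$ is the best response to $v=-p-2qu$. The best
response therefore stretches some distances by the factor $1/(2q)=125$, and
the non-expansiveness required by \cite[Assumption~3]{Gha} fails.
Theorem~\ref{th:main} nevertheless applies, under
Assumptions~\ref{as:step} and~\ref{as:net}, whenever the mean need
$\frac1L\sum_{l,i}\delta_{l,i}e_{l,i}$ is below the total capacity $0.98$.
In that case $x_{l,i}=e_{l,i}\bar s/0.98$ is a Slater point.

\useRomanappendicestrue
\appendices
\section{Proof of Lemma~\ref{lem}}\label{app:lem}
\emph{Inequality \eqref{coco}.} With the matrix $P$ of \cite{Gra}, put
\[
P:=\begin{bmatrix}C+2K&-K\\-K&K\end{bmatrix},\qquad
H:=P(\eta B)^{-1}=\frac1\eta P+PM .
\]
We have $y^TPy=\sigma^T(C+K)\sigma+(\sigma-\lambda)^TK(\sigma-\lambda)$ and
$PM=\operatorname{diag}(C+K,0)$, so $H\succ0$. By \eqref{res},
\[
HR_l(y)=\begin{bmatrix}(C+K)\sigma-C\mathcal A_l(y)-Kx^{**}(y)\\
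-K\mathcal A_l(y)+Kx^{**}(y)\end{bmatrix}.
\]
Let $m>0$ be a common modulus of strong convexity of the $f_{l,i}$. If $u$
and $u'$ solve \eqref{br} for $v$ and $v'$, then
$f_{l,i}(u')+v^Tu'\ge f_{l,i}(u)+v^Tu+\frac m2|u-u'|^2$. Adding the same
inequality with the roles exchanged gives
\begin{equation}\label{sc}
-(v-v')^T(u-u')\ge m|u-u'|^2 .
\end{equation}
This also applies to \eqref{proj}, with modulus $1$. Writing $\Delta$ for
the difference between values at $y$ and at $y'$, we obtain
\begin{equation}\label{mono}
\begin{split}
&\langle\Delta R_l,\Delta y\rangle\\
&\ =\Delta\sigma^T(C+K)\Delta\sigma
-(C\Delta\sigma+K\Delta\lambda)^T\Delta\mathcal A_l\\
&\qquad-(K(\Delta\sigma-\Delta\lambda))^T\Delta x^{**}\\
&\ \ge\Delta\sigma^T(C+K)\Delta\sigma
+m\sum_i\delta_{l,i}|\Delta x^*_{l,i}|^2+|\Delta x^{**}|^2 .
\end{split}
\end{equation}
By convexity,
$\sum_i\delta_{l,i}|\Delta x^*_{l,i}|^2\ge|\Delta\mathcal A_l|^2$. The last
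line thus dominates a fixed positive definite quadratic form in
$(\Delta\sigma,\Delta\mathcal A_l,\Delta x^{**})$. By \eqref{res},
$\Delta R_l$ is a fixed linear function of this triple. Hence \eqref{coco}
holds for some $\beta>0$, and $R_l$ is $1/\beta$-Lipschitz.

\emph{Existence.} We use the multiplier theorem \cite[Theorem~28.2]{Roc} in
the following form. Let $\hat\xi$ minimize a finite convex function
$\varphi$ over a convex set $D$ subject to a linear constraint $E\xi=0$,
and let some point of the relative interior of $D$ satisfy this constraint.
Then, for some $\hat v$, $\hat\xi$ minimizes $\varphi(\xi)+\hat v^TE\xi$
over all of $D$. (If $D$ is given by finitely many convex inequalities, the
same theorem only needs a feasible point at which the non-affine ones are
strict.)

Apply this with $D=\prod_{l,i}\mathcal X_{l,i}\times\mathcal C$, the
constraint $\sigma(x)-s=0$, and
\[
\varphi(x,s)=\frac1L\sum_{l,i}\delta_{l,i}f_{l,i}(x_{l,i})
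+\frac12s^T(I+C+K)s .
\]
A minimizer $(\hat x,\hat\sigma)$ exists by compactness, and Slater's
condition supplies $\hat v$. Put $\hat\lambda:=K^{-1}(\hat v-C\hat\sigma)$
and $\hat y:=\col(\hat\sigma,\hat\lambda)$. Minimality in $x$ gives
$\hat x_{l,i}=x^*_{l,i}(\hat v)$ whenever $\delta_{l,i}>0$, so
$\mathcal A(\hat y)=\hat\sigma$. Minimality in $s$ gives
\[
(\hat\sigma+K(\hat\sigma-\hat\lambda))^T(s-\hat\sigma)\ge0
\quad\text{for all }s\in\mathcal C,
\]
which is the optimality condition for \eqref{proj}. Thus
$x^{**}(\hat y)=\hat\sigma$, and \eqref{fix} holds. \qed

\section{From the Fixed Point to an $\epsilon$-Nash Equilibrium}
For completeness, we verify the interpretation of the limit given in
\cite[Proposition~1]{Gha}; see also \cite[Theorem~1]{Gra}.

\begin{proposition}
In Theorem~\ref{th:main}, write $\hat y=\col(\hat\sigma,\hat\lambda)$ and
$\hat v=C\hat\sigma+K\hat\lambda$. The strategies $x^*_{l,i}(v_l^k)$
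converge to $\hat x_{l,i}:=x^*_{l,i}(\hat v)$. If $|u|\le\rho$ on every
$\mathcal X_{l,i}$, then $(\hat x,\hat\lambda)$ satisfies
Definition~\ref{def} with $\epsilon=2|C|\rho^2\max_{l,i}\delta_{l,i}/L$.
\end{proposition}

\begin{proof}
By \eqref{sc}, best responses are $1/m$-Lipschitz, which gives the
convergence. By \eqref{fix}, $\sigma(\hat x)=\hat\sigma\in\mathcal C$. An
agent that deviates to $u$ pays
\[
f_{l,i}(u)+\hat v^Tu+\frac{\delta_{l,i}}{L}(u-\hat x_{l,i})^TCu .
\]
By \eqref{br}, the first two terms add up to at least
$J_{l,i}(\hat x_{l,i},\hat\sigma,\hat\lambda)$. The third is at least
$-\epsilon$.
\end{proof}

\end{document}
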